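\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{Parametric Rates for Learning Arbitrary Norms\\ and Translation-Invariant Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness bounds for metric learning apply to any metric with a Lipschitz loss, but they grow with a covering number and give the rate $n^{-1/(d+2)}$ in dimension $d$. We ask whether this cost is needed for metrics that, like the Mahalanobis distance, depend only on the difference of their arguments. For square-integrable class densities, we show that the covering number can be replaced by its logarithm once the training loss is suitably corrected. An arbitrary norm, or an arbitrary Lipschitz translation-invariant metric, can then be learned at the rate $n^{-1/2}$ in every dimension, with no smoothness of the distribution. We also prove that the logarithm is necessary, that minimizing the uncorrected loss can be as slow as $n^{-2/d}$, and that the minimax exponent for densities in $L^q$ is $\min\{1/2,\,1-1/q+1/d\}$.
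\end{abstract}

\section{Introduction}

The goal of metric learning is to find, from labeled examples, a distance under which examples of the same class are close and examples of different classes are far apart (see \cite{survey}). Most methods minimize a loss averaged over pairs or triplets of training examples. The usual model is the Mahalanobis distance, whose unit ball is an ellipsoid. It has two natural nonparametric extensions. One may allow any symmetric convex unit ball, which gives the class of all norms, or keep only the fact that the distance depends on $x-x'$, which gives all translation-invariant metrics.

For Mahalanobis distances, generalization bounds of order $n^{-1/2}$ follow from stability \cite{jin} or from Rademacher analysis \cite{cao,verma}. The guarantees for nonparametric classes are much weaker. Bellet and Habrard \cite{bh} extended the algorithmic robustness of Xu and Mannor \cite{xm} to pairs and triplets. Their argument uses only the continuity of the loss, so it covers both extensions above under a Lipschitz constraint. However, it pays for the number of cells in a partition of the input space. For losses on single examples, Kawaguchi et al.\ \cite{kawaguchi} essentially replaced this number by the number of occupied cells, which does not help when the distribution is spread out. Zhou et al.\ \cite{zhou} obtained excess risk bounds for networks on pairs, assuming smooth class probabilities, with an exponent that tends to zero as the dimension grows. One would expect the same behavior for any class as large as a Lipschitz ball.

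We show that translation-invariant metrics are an exception. Their true loss depends on the class densities only through the correlations of these densities, and a correlation is far easier to estimate than its factors. For square-integrable densities, we construct a corrected training loss that satisfies a robustness bound with $\ln K$ in place of the number of cells $K$. A multiscale version removes the logarithm and gives the rate $n^{-1/2}$, even for the class of all norms under the 0--1 loss. Lower bounds then show that the invariance, the integrability and the correction are all needed. For Lipschitz metrics, the hinge loss and $d\ge5$, the rates are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Bound of \cite{bh}, best grid & $n^{-1/(d+2)}$\\
All metrics, $L^2$ densities, best algorithm & at least $n^{-1/d}$\\
Invariant metrics, arbitrary densities, best algorithm & $n^{-1/d}$\\
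Invariant metrics, $L^2$ densities, deviation of the usual loss & $n^{-2/d}$\\
Invariant metrics, $L^2$ densities, best algorithm & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:prelim} fixes the notation and recalls the robustness bound. Section~\ref{sec:main} contains the generalization bounds and Section~\ref{sec:nec} the lower bounds. Section~\ref{sec:ex} treats several classes of metrics. We compare with related work in Section~\ref{sec:disc} and list open questions in Section~\ref{sec:conc}. The longer proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Examples $z=(x,y)$ lie in $\mathcal Z=X\times Y$, where $Y$ is finite. The training sample $\mathbf s$ consists of $n\ge2$ IID draws from an unknown distribution $\mu$. A metric $f$ incurs a loss $l(f,\mathbf z)\in[0,B]$ on each tuple $\mathbf z=(z_1,\dots,z_m)$, where $m\ge2$. Pairs and triplets are the cases $m=2$ and $m=3$. The true loss is $\cL(f)=\E_{\mathbf z\sim\mu^m}l(f,\mathbf z)$, and $l_{emp}(f)$ is the average loss over the $n^m$ training tuples.

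Our metrics may vanish between distinct points. For a pair, let $y_{12}=1$ if $y_1=y_2$ and $y_{12}=-1$ otherwise. The hinge loss is $[1-y_{12}(1-f(x_1,x_2))]_+$, and it satisfies
\begin{equation}\label{eq:hinge}
l(f,z_1,z_2)=1+y_{12}\,(f(x_1,x_2)-1)\qquad\text{when }0\le f\le2 .
\end{equation}

On vectors, $\|\cdot\|$ is the maximum norm. Throughout, $q\in[1,2]$, $q'$ is its conjugate exponent, and
$$\theta=1-1/q\in[0,1/2].$$
The positive constants $c$ and $C$ may change from line to line.

\subsection{Algorithmic Robustness for Pairs}

Partition $X$ into $K$ cells. Suppose that the loss of the learned metric $f$ changes by at most $\epsilon$ when the two examples of a training pair move within their cells and keep their labels. Theorem~1 of \cite{bh} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:bh}
|\cL(f)-l_{emp}(f)|\le\epsilon+2B\sqrt{\frac{2|Y|K\ln2+2\ln(1/\delta)}{n}} .
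\end{equation}
For a Lipschitz loss and a grid of step $1/N$ in a cube of $\R^d$, $\epsilon$ is of order $1/N$ and $K$ of order $N^d$. The best choice of $N$ gives the rate $n^{-1/(d+2)}$.

\subsection{Differences on a Group}

Let $G$ be a finite abelian group or the torus $\T^d=\R^d/\Z^d$. Integrals and norms on $G$ and its powers refer to the uniform probability measure. We write $\chi_k$ for the characters, indexed by the additive dual group, and $\hat h(k)=\int h\,\overline{\chi_k}$. For $H\in L^1(G^m)$, put
$$\cD H(u_2,\dots,u_m)=\int_G H(x,x+u_2,\dots,x+u_m)\,dx .$$
If $H$ is the density of $(x_1,\dots,x_m)$, then $\cD H$ is the density of $(x_2-x_1,\dots,x_m-x_1)$. The map $\cD$ is a contraction on every $L^q$, and
\begin{equation}\label{eq:fourier}
\widehat{\cD H}(k_2,\dots,k_m)=\hat H(-k_2-\dots-k_m,\,k_2,\dots,k_m).
\end{equation}

\section{Robustness and Generalization for Invariant Metrics}
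\label{sec:main}

We index the cells by a finite abelian group $G$ of order $K$, and write $\kappa(x)\in G$ for the cell of $x$. Some cells may be empty. Two tuples are now regarded as close if their cells agree up to a common shift.

\begin{definition}\label{def:rob}
A metric $f$ is $(G,\epsilon)$-robust if $|l(f,\mathbf z)-l(f,\mathbf z')|\le\epsilon$ whenever $y_i=y_i'$ for all $i$ and $\kappa(x_i)-\kappa(x_i')$ does not depend on $i$.
\end{definition}

The condition concerns all tuples, and not only those near a training tuple. The continuity estimates in the examples of \cite{bh} are also of this kind.

For instance, rescale a bounded set $X\subset\R^d$ so that $X\subset[0,1/4]^d$, and take $G=(\Z/N\Z)^d$ and $\kappa(x)=\lfloor Nx\rfloor$. Two tuples as in Definition~\ref{def:rob} satisfy $\|(x_i-x_1)-(x_i'-x_1')\|\le2/N$. If the loss is a $U$-Lipschitz function of the differences for each choice of labels, the metric is therefore $(G,2U/N)$-robust.

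\subsection{Generalization of Robust Metrics}

Both bounds of this section rest on the following inequality. It says that an error whose Fourier coefficients are all small has little effect on the law of the differences, even if its $L^1$ norm is large.

\begin{proposition}\label{prop:key}
Let $1\le r\le m$, and let $E_\omega\in L^1(G^r)$ be a measurable family indexed by a finite measure space $(\Omega,P)$. Suppose that
$$\int\|E_\omega\|_1\,dP\le a,\qquad
\sup_{k}\sum_{k_1+\dots+k_r=k}\int|\hat E_\omega(k_1,\dots,k_r)|^2\,dP\le b^2 .$$
Then, for every $H\in L^q(G^{m-r})$,
$$\Big(\int\|\cD(E_\omega\otimes H)\|_q^q\,dP\Big)^{1/q}\le a^{1-2\theta}\,b^{2\theta}\,\|H\|_q ,$$
whichever $r$ of the $m$ variables are assigned to $E_\omega$.
\end{proposition}

\begin{proof}
For $q=1$, this holds because $\cD$ is a contraction. By \eqref{eq:fourier} and Parseval's identity, $\|\cD(E_\omega\otimes H)\|_2^2$ is the sum of $|\hat E_\omega|^2|\hat H|^2$ over all $m$-tuples of frequencies that add up to zero. Fixing the frequencies of $H$ fixes the sum of those of $E_\omega$. The integral of this expression is thus at most $b^2\|H\|_2^2$, which is the case $q=2$. The other cases follow from the Riesz--Thorin theorem, applied to the linear map $H\mapsto\cD(E_\omega\otimes H)$ with values in functions on $\Omega\times G^{m-1}$.
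\end{proof}

Let $\rho_y(u)=K\mu(\kappa(x)=u,\text{ label }y)$ be the density of class $y$ on $G$, and set
$$\Lambda_q(\mu)=\sum_{y\in Y}\|\rho_y\|_q .$$
This is the average $L^q$ norm of the class-conditional densities. If each class is uniform on some fraction $\beta$ of the cells, however irregularly placed, then $\Lambda_q=\beta^{-\theta}$. From the sample we compute
$$e_y(k)=\frac1n\sum_{i=1}^n\mathbf 1[y_i=y]\,\overline{\chi_k(\kappa(x_i))},
\qquad \tau=\frac{1+\sqrt{2\ln(K/\delta)}}{\sqrt n}.$$

Fix one representative point in each nonempty cell. Among the distributions on labeled representatives, let $\tilde\mu$, with class densities $\tilde\rho_y$, solve
\begin{equation}\label{eq:program}
\min\ \Lambda_q(\tilde\mu)\quad\text{subject to}\quad
\sum_{y}\big|\hat{\tilde\rho}_y(k)-e_y(k)\big|^2\le\tau^2\quad\text{for all }k .
\end{equation}
This program is convex, and the rounded empirical distribution is feasible. The \emph{corrected loss} is $\tilde l(f)=\E_{\mathbf z\sim\tilde\mu^m}l(f,\mathbf z)$. It is an average of ordinary losses, so a convex formulation stays convex when $\tilde l$ replaces $l_{emp}$.

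\begin{theorem}\label{th:log}
For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $\epsilon\ge0$ and all $(G,\epsilon)$-robust metrics $f$:
$$|\cL(f)-\tilde l(f)|\le\epsilon+mB\,\Lambda_q(\mu)^{m-1}\,\big(|Y|\tau^2\big)^{\theta}.$$
\end{theorem}

\begin{proof}
For fixed $k$, the vector $(e_y(k))_y$ is the mean of $n$ IID unit vectors of $\mathbb C^Y$, with expectation $(\hat\rho_y(k))_y$. Its Euclidean distance to this expectation has mean at most $n^{-1/2}$, and changes by at most $2/n$ when one example is replaced. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ this distance is at most $\tau$ for all $k$.

On this event the rounded version of $\mu$ is feasible in \eqref{eq:program}, so $\Lambda_q(\tilde\mu)\le\Lambda_q(\mu)$. Moreover, $E_y=\tilde\rho_y-\rho_y$ satisfies Proposition~\ref{prop:key} with $r=1$, the counting measure on $\Omega=Y$, $a=2$ and $b=2\tau$. By H\"older's inequality,
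$$\sum_y\|\cD(E_y\otimes H)\|_1\le2\,(|Y|\tau^2)^\theta\,\|H\|_q .$$
Exchanging the factors one at a time and summing over the labels, we obtain
$$\sum_{\mathbf y\in Y^m}\Big\|\cD\bigotimes_i\tilde\rho_{y_i}-\cD\bigotimes_i\rho_{y_i}\Big\|_1
\le2m\,\Lambda_q(\mu)^{m-1}(|Y|\tau^2)^\theta .$$
The left side is the $\ell_1$ distance between the laws, under $\tilde\mu^m$ and $\mu^m$, of the labels and the cell differences $\kappa(x_i)-\kappa(x_1)$. By robustness, $l(f,\cdot)$ is within $\epsilon/2$ of a $[0,B]$-valued function of these variables. The two expectations of that function differ by at most $B/2$ times the $\ell_1$ distance.
\end{proof}

For pairs and $q=2$, the bound reads
$$|\cL(f)-\tilde l(f)|\le\epsilon+2B\,\Lambda_2(\mu)\sqrt{|Y|}\ \frac{1+\sqrt{2\ln(K/\delta)}}{\sqrt n},$$
to be compared with \eqref{eq:bh}. It remains informative when there are far more cells than training pairs.

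\subsection{Robustness in Mean}
\label{sec:mean}

We now use all scales at once and allow discontinuous losses. This relaxation plays the role that pseudo-robustness has in \cite{bh}. Let $X\subset[0,1/4]^d$, viewed inside $\T^d$. In this setting, $\rho_y$ denotes the Lebesgue density of $\mu(\cdot\times\{y\})$, we keep the formula $\Lambda_q(\mu)=\sum_y\|\rho_y\|_q$, and $e_y(k)$ is defined for $k\in\Z^d$ with $x_i$ in place of $\kappa(x_i)$.

\begin{definition}\label{def:mean}
Let $0<\alpha\le1$. A class $\cF$ is $(\alpha,q)$-robust in mean, with constant $A$, if for each $f\in\cF$ and $\mathbf y\in Y^m$ we are given a function $\phi=\phi_{f,\mathbf y}$ on $(\T^d)^{m-1}$ such that $l(f,\mathbf z)=\phi(x_2-x_1,\dots,x_m-x_1)$ for tuples with labels $\mathbf y$, and
$$\|\phi\|_\infty\le A,\qquad\|\phi(\cdot+h)-\phi\|_{q'}\le A\|h\|^\alpha\quad\text{for all }h\in\R^{d(m-1)}.$$
\end{definition}

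Put $N=n^{1/d}$ and $\tau_k^2=(8dm/n)\ln\max\{1,\|k\|/N\}$. For each $y$, consider the real functions $h$ on $\T^d$ such that
\begin{equation}\label{eq:program2}
|\hat h(k)-e_y(k)|\le\tau_k\qquad\text{for all }k\in\Z^d .
\end{equation}
Such functions exist, since $\tau_k\ge1$ for all but finitely many $k$. Let $\tilde\rho_y$ be one whose $L^q$ norm is within $1$ of the infimum.\footnote{Near-minimizers are chosen measurably, and expectations of suprema may be read as outer expectations.} For $q=2$, one can simply soft-threshold the coefficients $e_y(k)$. The corrected loss is now
$$\tilde l(f)=\sum_{\mathbf y\in Y^m}\int\phi_{f,\mathbf y}\ \cD\bigotimes_i\tilde\rho_{y_i}.$$

\begin{theorem}\label{th:mean}
Let $\cF$ be $(\alpha,q)$-robust in mean with constant $A$, and let $\Lambda_q(\mu)\le\Lambda$. If $\theta+\alpha/d\ne1/2$, then
$$\E\sup_{f\in\cF}|\cL(f)-\tilde l(f)|\le CA\,n^{-\min\{1/2,\ \theta+\alpha/d\}},$$
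where $C$ depends only on $d,m,q,\alpha,|Y|$ and $\Lambda$. If $\theta+\alpha/d=1/2$, the same holds with an additional factor $\ln n$.
\end{theorem}

The proof is in Appendix~\ref{app:mean}. For $q=2$ the rate is $n^{-1/2}$ for every $\alpha>0$ and every $d$. A metric that minimizes $\tilde l$ over $\cF$ to within $1/n$ has an expected \emph{excess loss}, $\cL(f)-\inf_{\cF}\cL$, of at most twice this bound plus $1/n$.

\section{Necessity of the Assumptions}
\label{sec:nec}

In this section $m=2$ and the loss is the hinge loss. All the lower bounds use symmetric functions that satisfy the triangle inequality. We first show that no estimate of the loss avoids the logarithm in Theorem~\ref{th:log}.

\begin{theorem}\label{th:loglower}
There are absolute constants $c,K_0>0$ with the following property. Let $X=G$ be an abelian group of order $K\ge\max\{K_0,n^2\}$, let $Y=\{-1,1\}$, and let $\cF$ be the class of invariant metrics on $G$ bounded by $2$. For every estimate $\hat l$ computed from the sample, there is a distribution with $\Lambda_2(\mu)\le2$ such that, with probability at least $1/2$,
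$$\sup_{f\in\cF}|\cL(f)-\hat l(f)|\ge c\min\Big\{1,\sqrt{\frac{\ln K}{n}}\Big\}.$$
\end{theorem}

Now let $X=[0,1/4]^d$ and $U>0$. Write $\mathcal M_U$ for the class of all metrics on $\R^d$ with $f(x,x')\le U\|x-x'\|$, and $\cF_U$ for those of the form $f(x,x')=F(x-x')$. For either class $\cF$, the minimax excess loss is
$$R_n(\cF,q)=\inf_{\mathcal A}\ \sup_{\Lambda_q(\mu)\le\Lambda}\ \E\Big[\cL(\mathcal A_{\mathbf s})-\inf_{f\in\cF}\cL(f)\Big],$$
where $\mathcal A$ ranges over the algorithms with output in $\cF$. The constants in the next two theorems may depend on $d,q,|Y|,\Lambda$ and $U$.

\begin{theorem}\label{th:minimax}
Let $|Y|\ge3$, $\Lambda\ge5^d$ and $1\le q\le2$.
\begin{enumerate}
\item[(a)] With $\gamma=\min\{1/2,\ 1-1/q+1/d\}$,
$$c\,n^{-\gamma}\le R_n(\cF_U,q)\le C\,n^{-\gamma},$$
except that the upper bound has an additional factor $\ln n$ when the two terms of the minimum are equal.
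\item[(b)] Without invariance, $R_n(\mathcal M_U,q)\ge c\,n^{-1/d}$.
\end{enumerate}
\end{theorem}

For $d\ge3$, the parametric rate is thus attainable when $q>2d/(d+2)$ and unattainable when $q<2d/(d+2)$. Neither invariance alone nor square integrability alone improves on $n^{-1/d}$.

Finally, we ask what the usual training loss achieves. It benefits from invariance, but its exponent still tends to zero with the dimension.

\begin{theorem}\label{th:erm}
\begin{enumerate}
\item[(a)] If $\Lambda_2(\mu)\le\Lambda$, then
$$\E\sup_{f\in\cF_U}|\cL(f)-l_{emp}(f)|\le C\,(n^{-1/2}+n^{-2/d}).$$
\item[(b)] Let $x$ be uniform on $X$ and let $y$ be independent of $x$ and uniform on three labels. There is a class $\cF_0\subset\cF_U$, independent of $n$, such that every minimizer of $l_{emp}$ over $\cF_0$ has expected excess loss at least $c\,n^{-2/d}$ relative to $\cF_0$.
\end{enumerate}
\end{theorem}

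On the same class and distribution, minimizing the corrected loss gives $O(n^{-1/2})$. Theorems~\ref{th:loglower}, \ref{th:minimax} and~\ref{th:erm} are proved in Appendices~\ref{app:log}, \ref{app:minimax} and~\ref{app:erm}.

\section{Examples of Robust Classes of Metrics}
\label{sec:ex}

We consider metrics $f(x,x')=F(x-x')$ and the usual pair and triplet losses
\begin{equation}\label{eq:losses}
g\big(y_{12}[1-F(x_2-x_1)]\big),\qquad
\mathbf 1[y_1=y_2\ne y_3]\ g\big(F(x_3-x_1)-F(x_2-x_1)\big).
\end{equation}
In the first two examples, $X\subset[0,1/4]^d$.

\begin{example}[Invariant metrics]\label{ex:lip}
If $g$ is nonnegative and Lipschitz, then $\cF_U$ is $(1,q)$-robust in mean for every $q$. For square-integrable densities, it can be learned with expected excess loss $O(n^{-1/2})$.
\end{example}

\begin{proof}
By the triangle inequality, $F$ is $U$-Lipschitz. The losses \eqref{eq:losses} are thus uniformly bounded and uniformly Lipschitz functions of the differences on $[-1/4,1/4]^{d(m-1)}$. On this cube the distance of the torus agrees with $\|\cdot\|$. McShane's extension, followed by truncation, gives functions on the torus with the same bounds.
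\end{proof}

For norms, we need neither regularization nor a continuous loss. Note that the unit balls of norms have infinite VC dimension as soon as $d\ge2$.

\begin{example}[All norms]\label{ex:norms}
Let $g:\R\to[0,B]$ be nonincreasing, for instance the 0--1 loss. The class of all seminorms on $\R^d$ is $(1/2,2)$-robust in mean. For square-integrable densities, it can be learned from pairs or triplets with expected excess loss $O(n^{-1/2})$.
\end{example}

\begin{proof}
Define $\phi$ by \eqref{eq:losses} on $[-1/4,1/4]^{d(m-1)}$ and by zero on the rest of the torus. Along a line parallel to a coordinate axis, the argument of $g$ is convex or concave, so $\phi$ has at most two monotone pieces inside the cube. Its variation around the corresponding circle is at most $4B$. Shifting one coordinate at a time gives $\|\phi(\cdot+h)-\phi\|_1\le4Bd(m-1)\|h\|$. Hence $\|\phi(\cdot+h)-\phi\|_2^2\le4B^2d(m-1)\|h\|$.
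\end{proof}

When the input space is itself a group, the sample size can be linear in the dimension.

\begin{example}[Binary features]\label{ex:cube}
Let $X=G=(\Z/2\Z)^d$. Any function of the set of features on which $x$ and $x'$ disagree is $(G,0)$-robust. The binary rules of this form have VC dimension $2^d$. Nevertheless, by Theorem~\ref{th:log}, all their pair errors can be estimated to within $\varepsilon$, with probability $1-\delta$, from
$$O\Big(|Y|\,\Lambda_2(\mu)^2\,\frac{d+\ln(1/\delta)}{\varepsilon^2}\Big)$$
examples.
\end{example}

\section{Discussion}
\label{sec:disc}

For Mahalanobis distances, the bounds of \cite{jin,cao,verma} need no density and remain preferable. Our results extend their rate to nonparametric classes. Theorem~\ref{th:log} complements the bound of \cite{kawaguchi}: theirs is strongest when the distribution occupies few cells, and ours when it occupies many. The benchmark in \cite{zhou} is the best function of a pair, whereas ours is the best metric in an invariant class. Theorem~\ref{th:minimax}(b) shows that the rate changes when the invariance is dropped.

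It is known that the density of a sum of independent variables can sometimes be estimated at the rate $n^{-1/2}$ \cite{frees,sw,gm,nickl}. As far as we know, these results rely on regularity conditions that control a smoothing bias, and do not give this rate uniformly over an $L^2$ ball in every dimension. With a single label, Theorem~\ref{th:mean} followed by a projection onto probability measures estimates the law of $x-x'$ in the Wasserstein distance $W_1$ at the rate $n^{-1/2}$ over such a ball. For the law of $x$ itself, the minimax exponent deteriorates with $d$ even for smooth densities \cite{nwb}.

Our tools have several sources. Replacing a sparse measure by a dense one with nearly the same Fourier coefficients is the transference idea of additive combinatorics \cite{green}. The fact that a sample of logarithmic size controls all characters is familiar from random Cayley graphs \cite{ar}, and Croot and Sisask \cite{cs} approximate convolutions by sampling. The shrinkage property of soft thresholding is due to Donoho \cite{donoho}. Finally, a correlation of two $L^2$ functions has summable Fourier coefficients, a type of condition that Barron \cite{barron} used to obtain dimension-free exponents.

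The results have limitations. In $\R^d$, only the exponent is free of the dimension: with our scaling $\Lambda_2\ge2^d$, so the constants grow at least exponentially. Theorem~\ref{th:mean} does not cover data on a lower-dimensional manifold. The labels must be attached to examples, since arbitrary judgments on pairs do not have the product structure that we use. The guarantees are statistical, and computing the correction may involve very many frequencies. Our lower bounds concern pairs, and we do not claim that the dependence on $\Lambda$ or $|Y|$ is optimal.

\section{Conclusion}
\label{sec:conc}

For translation-invariant metrics and square-integrable densities, the price of robustness is the logarithm of the covering number. As a consequence, arbitrary norms and Lipschitz invariant metrics can be learned at the same rate in $n$ as Mahalanobis distances. The usual average over all pairs misses this rate in dimension five and above. For less integrable densities, we have determined the minimax exponent.

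A logarithmic gap remains at $q=2d/(d+2)$. It would also be useful to know the minimax rate for norms when $q$ is small, the rate for data on a curved manifold, and whether there are natural classes for which the correction can be computed in time polynomial in $d$.

\appendix

\section{Proof of Theorem~\ref{th:mean} (robustness in mean)}
\label{app:mean}

The thresholds are too small for $\rho_y$ to satisfy \eqref{eq:program2}. We construct a random function $\rho_y'$ that does, and compare it with both $\tilde\rho_y$ and $\rho_y$.

\paragraph{A feasible function.}
Let $W_y(k)=e_y(k)-\hat\rho_y(k)$. Hoeffding's inequality for the real and imaginary parts gives $\Pr(|W_y(k)|>t)\le4e^{-nt^2/4}$. Define $S_y$ by
$$\hat S_y(k)=W_y(k)\big[1-\tau_k/|W_y(k)|\big]_+ ,$$
with the value $0$ if $W_y(k)=0$. Then $\Pr(|\hat S_y(k)|>t)\le4e^{-n\tau_k^2/4}e^{-nt^2/4}$, and so
\begin{equation}\label{eq:vk}
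\big(\E|\hat S_y(k)|^{2m}\big)^{1/m}\le v_k:=\frac Cn\,\max\{1,\|k\|/N\}^{-2d}.
\end{equation}
Since $N^d=n$, we have $\sum_{\|k\|\le M}v_k\le C\min\{1,M^d/n\}$ for all $M\ge1$. By Minkowski's inequality, $S_y$ is almost surely in $L^2$ and $\E\|S_y\|_2^{2m}\le C$. It is real because its coefficients are conjugate symmetric.

The function $\rho_y'=\rho_y+S_y$ satisfies \eqref{eq:program2}, as $|\hat S_y(k)-W_y(k)|\le\tau_k$. Hence $\|\rho'_y\|_q$ and $\|\tilde\rho_y\|_q$ are at most $Z:=1+\Lambda+\sum_y\|S_y\|_2$, and $\E Z^m\le C$.

\paragraph{Decomposition of the loss.}
In each dimension $p$, fix a smooth even function $w:\R^p\to[0,1]$ that equals $1$ on $[-1,1]^p$ and vanishes outside $[-2,2]^p$. Let $V_M$ be the function on $\T^p$ with coefficients $w(k/M)$. It is the periodization of $M^p\check w(M\,\cdot)$, where $\check w$ is a Schwartz function of integral $1$. Therefore $\|V_M\|_1\le C$, and every $\phi$ in Definition~\ref{def:mean} satisfies $\|\phi-V_M*\phi\|_{q'}\le CAM^{-\alpha}$. With $\phi_0=V_1*\phi$ and $\phi_j=(V_{2^j}-V_{2^{j-1}})*\phi$, we get
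\begin{equation}\label{eq:dyadic}
\phi=\sum_{j\ge0}\phi_j\ \text{ in }L^{q'},\qquad\|\phi_j\|_{q'}\le CA\,2^{-j\alpha},
\end{equation}
and the frequencies of $\phi_j$ have norm at most $2^{j+1}$. Put $M_j=m2^{j+1}$. By \eqref{eq:fourier}, the integral $\int\phi_j\,\cD\bigotimes_ih_i$ is unchanged when any factor $h_i$ is replaced by $V_{M_j}*h_i$. We now fix $\mathbf y$ and treat each $j$ separately.

\paragraph{From $\tilde\rho$ to $\rho'$.}
Exchange the factors one at a time. Each of the $m$ resulting terms has one factor $E=V_{M_j}*(\tilde\rho_y-\rho_y')$ and $m-1$ factors of $L^q$ norm at most $Z$. We have $\|E\|_1\le CZ$ and $|\hat E(k)|\le2\tau_k\mathbf 1[\|k\|\le2M_j]$. In particular $E=0$ when $2M_j\le N$. Apply Proposition~\ref{prop:key} with $\Omega$ a single point, and then \eqref{eq:dyadic}. Uniformly in $f$, the total contribution is at most
$$CAZ^m\sum_{j:\,2M_j>N}2^{-j\alpha}\Big(\frac{\ln(2M_j/N)}{n}\Big)^{\theta}\le CAZ^m\,n^{-\theta-\alpha/d}.$$

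\paragraph{From $\rho'$ to $\rho$.}
Expand $\bigotimes_i(\rho_{y_i}+S_{y_i})-\bigotimes_i\rho_{y_i}$ into $2^m-1$ terms. At scale $j$, each can be written as $E\otimes H$, where $E$ is a product of $r\ge1$ factors $V_{M_j}*S_{y_i}$ and $H$ is deterministic with $\|H\|_q\le C$. Let $t_j=\min\{1,2^{jd}/n\}$. By \eqref{eq:vk} and the inequalities of H\"older and Minkowski,
$$\E\|E\|_1\le\Big(\sum_{\|k\|\le2M_j}v_k\Big)^{r/2}\le C\,t_j^{1/2},$$
and, for every $k$,
$$\sum_{k_1+\dots+k_r=k}\E|\hat E(k_1,\dots,k_r)|^2\le\sum_{k_1+\dots+k_r=k}v_{k_1}\cdots v_{k_r}\le v_0\Big(\sum_{k'}v_{k'}\Big)^{r-1}\le\frac Cn .$$
Proposition~\ref{prop:key}, with $P$ the law of the sample, gives $\E\|\cD(E\otimes H)\|_q\le C\,t_j^{1/2-\theta}n^{-\theta}$. The function $\cD(E\otimes H)$ does not depend on $f$. The expected supremum of the total contribution is therefore at most
$$CA\,n^{-\theta}\sum_{j\ge0}2^{-j\alpha}t_j^{1/2-\theta}
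\le CA\Big(n^{-1/2}\sum_{2^j\le N}2^{j(d/2-d\theta-\alpha)}+n^{-\theta-\alpha/d}\Big).$$
The last sum is $O(1)$, $O(\ln n)$ or $O(n^{1/2-\theta-\alpha/d})$ according as $\theta+\alpha/d$ is greater than, equal to or less than $1/2$. Summing over $\mathbf y$ completes the proof.\qed

\section{Proof of Theorem~\ref{th:loglower}}
\label{app:log}

The constants in this proof are absolute. Let $t=\lceil40n/\ln K\rceil$. If $K_0\ge e^{40}$, then $t\le n\le\sqrt K$. The dual group splits into at least $K/2$ orbits $\{k,-k\}$. For a union $S$ of $t$ orbits, the function $P_S=\sum_{k\in S}\chi_k$ is real and even.

\paragraph{A family of sets.}
Choose the $t$ orbits uniformly at random. Any $j$ given orbits are all chosen with probability at most $(2t/K)^j$. The quantity $\|P_S\|_4^4$ counts the quadruples in $S^4$ with sum zero. In the whole group, at most $K^3$ such quadruples meet four orbits, and at most $12K^2$ meet exactly three. At most $256t^2$ quadruples in $S^4$ meet two orbits or fewer. Hence
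$$\E\|P_S\|_4^4\le16t^4/K+96t^3/K+256t^2\le368t^2,$$
and at least half of the sets $S$ satisfy $\|P_S\|_4^4\le736t^2$.

A random $S$ shares at least $t/2$ orbits with a given one with probability at most $2^t(2t/K)^{t/2}\le(8/\sqrt K)^{t/2}$. Greedy selection thus gives a family of sets with $\|P_S\|_4^4\le736t^2$ and $|S\triangle T|\ge t$ for distinct $S,T$. Its size is at least $\frac12(\sqrt K/8)^{t/2}\ge K^{t/8}\ge e^{5n}$, if $K_0$ is large. By H\"older's inequality,
\begin{equation}\label{eq:sep}
\|P_S-P_T\|_1\ge\frac{\|P_S-P_T\|_2^3}{\|P_S-P_T\|_4^2}\ge c\sqrt t .
\end{equation}

\paragraph{The distributions.}
Let $\sigma=P_S/\sqrt{2t}$, so that $\|\sigma\|_1\le\|\sigma\|_2\le1$. Define $\mu_S$ by
$$\rho_y=[y\sigma]_++(1-\|\sigma\|_1)/2,\qquad y=\pm1 .$$
Then $\sum_y\|\rho_y\|_2^2\le\|\rho_1+\rho_{-1}\|_2^2=1+\operatorname{Var}|\sigma|\le2$. It follows that $\Lambda_2(\mu_S)\le2$. By Jensen's inequality, the Kullback--Leibler divergence of $\mu_S$ from the uniform law on $G\times Y$ is at most $\ln4$.

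We have $\rho_1-\rho_{-1}=\sigma$ and, by \eqref{eq:fourier}, $\cD(\sigma\otimes\sigma)=P_S/(2t)$. By \eqref{eq:hinge}, the true loss under $\mu_S$ is
$$\cL_S(F)=1+\frac1{2t}\int(F-1)P_S .$$
For $S\ne T$, let $F_\pm(0)=0$ and $F_\pm=\frac32\pm\frac12\operatorname{sign}(P_S-P_T)$ elsewhere. These functions are even and their nonzero values lie in $[1,2]$, so they define metrics in $\cF$. By \eqref{eq:sep},
$$(\cL_S-\cL_T)(F_+)-(\cL_S-\cL_T)(F_-)\ge\frac{\|P_S-P_T\|_1}{2t}-\frac1K\ge\frac{c}{\sqrt t}$$
for $K_0$ large. An estimate with uniform error less than $c/(4\sqrt t)$ therefore identifies $S$.

If $S$ is uniform in the family, its mutual information with the sample is at most $n\ln4$. By Fano's inequality \cite{tsybakov}, identification fails with probability at least $1-(n\ln4+\ln2)/(5n)>1/2$. The definition of $t$ gives the stated bound.\qed

\section{Proof of Theorem~\ref{th:minimax}}
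\label{app:minimax}

The upper bound follows from Theorem~\ref{th:mean} and Example~\ref{ex:lip}. For the lower bounds, we may assume that the algorithm returns a metric bounded by $2$. Indeed, truncation at $2$ preserves both classes and does not increase the hinge loss. We can therefore use \eqref{eq:hinge}. We build metrics with the following lemma.

\begin{lemma}\label{lem:metric}
If $\psi:\R^d\to[a,2a]$ is even and $U$-Lipschitz, with $a>0$, then $F(u)=\min\{U\|u\|,\psi(u)\}$ defines a metric in $\cF_U$.
\end{lemma}

\begin{proof}
The function $F$ is even, $U$-Lipschitz and zero at the origin. If $F(u)=U\|u\|$ or $F(v)=U\|v\|$, the Lipschitz property gives $F(u+v)\le F(u)+F(v)$. Otherwise $F(u)+F(v)\ge2a\ge F(u+v)$.
\end{proof}

\paragraph{The bound $n^{-1/2}$ in (a).}
Let $x$ be uniform on $X$, and let $y$ be independent of $x$ with law $(\frac23+2t,\frac16-t,\frac16-t)$, where $t=\pm1/(12\sqrt n)$. Then $\Lambda_q\le2^d$. Also, $\E y_{12}=4t+12t^2$ has the sign of $t$ and modulus at least $3|t|$. The true loss is $1+\E y_{12}\cdot(\E F(x-x')-1)$, and $\E F(x-x')$ ranges over $[0,a]$ with $a=\E\min\{U\|x-x'\|,2\}>0$. The two excess losses of any $F$ thus add up to at least $3a|t|$. The Kullback--Leibler divergence between the two laws of the sample is bounded by an absolute constant. The two-point method \cite{tsybakov} gives $R_n(\cF_U,q)\ge c\,n^{-1/2}$.

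The same argument applies to $\mathcal M_U$. In what follows we may therefore assume that $n$ is large.

\paragraph{A random labeling.}
Divide $Q=[1/8,1/4]^d$ into $K$ equal cubes $Q_i$ of side $h=K^{-1/d}/8$, indexed by points $i$ of $\Z^d$. Cut each cube in half along the first coordinate, and let $\eta(x)=\pm1$ indicate the half containing $x$. Draw independent uniform signs $\omega_i$, and give $x\in Q_i$ the label $y(x)=\omega_i\eta(x)$.

For $x\in Q$, let $\psi(x)$ be $y(x)$ times the distance from $x$ to the boundary of its half-cube. Extend $\psi$ evenly to $-Q$ and by zero elsewhere. Then $\psi$ is $1$-Lipschitz and $|\psi|\le h/4$. For $x$ uniform on $Q$, we have $\E|\psi(x)|=2\lambda h$, where $\lambda\in(0,1/8]$ depends only on $d$.

In both cases below, the law of $x$ does not depend on $\omega$. Given the sample, the signs of the unvisited cubes therefore remain independent and uniform. Up to a term that does not depend on the metric, the true loss is $J(f)=\E[yy'f(x,x')]$.

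\paragraph{The bound $n^{-\theta-1/d}$ in (a).}
We may assume $\theta<1/2$. Let $K$ be the smallest $d$-th power that is at least $2n/\lambda$. Put mass $1-\beta$ uniformly on $Q$, labeled as above, and mass $\beta=\beta_0K^{-\theta}$ uniformly on $Q_*=[0,\lambda h]^d$, with label $1$. Choose the constant $0<\beta_0\le\lambda/8$ so that $\beta_0(8/\lambda)^{d\theta}\le1$. Then
$$\Lambda_q(\mu)\le(2\cdot8^d)^\theta+\beta(\lambda h)^{-d\theta}\le\sqrt{2\cdot8^d}+1\le5^d .$$
Write $J=\beta^2J_0+2\beta(1-\beta)J_1+(1-\beta)^2J_2$, where $J_r$ is the conditional expectation given that $r$ of the two points lie in $Q$. For every $F\in\cF_U$, we have $0\le J_0(F)\le Uh$ and
$$J_1(F)=\frac1K\sum_i\omega_i\,a_i(F),\qquad J_2(F)=\frac1{K^2}\sum_{i,j}\omega_i\omega_j\,b_{i-j}(F).$$
The coefficients do not depend on $\omega$. They have modulus at most $Uh$, because $\eta$ has mean zero on each cube and $F$ is $U$-Lipschitz. Those of $J_2$ depend only on $i-j$, by translation invariance.

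There are at most $2^dK$ offsets $i-j$. For each nonzero offset, the products $\omega_i\omega_j$ are orthonormal and there are at most $K$ of them. Hence
$$\E\sup_F|J_2(F)|\le\frac{Uh}{K^2}\big(K+2^dK^{3/2}\big)\le\frac{2^{d+1}Uh}{\sqrt K}.$$
At most $n$ cubes are visited, so the output $\hat F$ of any algorithm satisfies
$$\E J_1(\hat F)\ge-Uh\,n/K\ge-\lambda Uh/2 .$$

We compare $\hat F$ with $F_\omega(u)=\min\{U\|u\|,\,b-U\psi(u)\}$, where $b=\min\{1,U/16\}$. For large $n$ we have $Uh\le b$, so the second entry lies in $[3b/4,5b/4]$. Thus $F_\omega\le2$, and $F_\omega\in\cF_U$ by Lemma~\ref{lem:metric}. For $x\in Q$ and $x'\in Q_*$ we have $\|x-x'\|\ge7/64$, so the minimum equals the second entry. Since $y(x)$ has mean zero and $|\psi(x-x')-\psi(x)|\le\lambda h$,
$$J_1(F_\omega)=-U\,\E[y(x)\psi(x-x')]\le-\lambda Uh .$$
As $\beta\le1/2$, these estimates give
$$\E\big[J(\hat F)-J(F_\omega)\big]\ge Uh\Big(\frac{\lambda\beta}2-\beta^2-\frac{2^{d+2}}{\sqrt K}\Big)\ge\frac{\lambda\beta Uh}4$$
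for large $n$, where we used $\beta\le\lambda/8$ and $\theta<1/2$. The right side has order $n^{-\theta-1/d}$, and some choice of $\omega$ attains at least the average.

\paragraph{Proof of (b).}
Put all the mass uniformly on $Q$. For $f\in\mathcal M_U$, we have $J(f)=K^{-2}\sum_{i,j}\omega_i\omega_jb_{ij}(f)$ with $|b_{ij}(f)|\le Uh$. Given the sample, $\omega_i\omega_j$ has mean zero unless $i=j$ or both cubes are visited. The output $\hat f$ of any algorithm thus satisfies $\E J(\hat f)\ge-Uh(K+n^2)/K^2$.

The metric $f_\omega(x,x')=U|\psi(x)-\psi(x')|$ belongs to $\mathcal M_U$ and is at most $2$ for large $K$. Under $\mu$, the label $y(x)$ is a uniform sign independent of $|\psi(x)|$. Therefore
$$J(f_\omega)=-U\,\E\min\{|\psi(x)|,|\psi(x')|\}=-\lambda'Uh,$$
where $\lambda'\in(0,1)$ depends only on $d$. Let $K$ be the smallest $d$-th power that is at least $4n/\lambda'$. The expected excess loss is then at least $\lambda'Uh/2\ge c\,n^{-1/d}$.\qed

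\section{Proof of Theorem~\ref{th:erm}}
\label{app:erm}

\paragraph{Proof of (a).}
The empirical measure of the differences with labels $(y,y')$ has Fourier coefficients $e_y(-k)e_{y'}(k)$. Write $e_y=\hat\rho_y+W_y$ as in Appendix~\ref{app:mean}. Since $\E|W_y(k)|^4\le C/n^2$,
$$\E\big|e_y(-k)e_{y'}(k)-\hat\rho_y(-k)\hat\rho_{y'}(k)\big|^2\le C\Big(\frac{|\hat\rho_y(k)|^2+|\hat\rho_{y'}(k)|^2}{n}+\frac1{n^2}\Big).$$
By Example~\ref{ex:lip}, the decomposition \eqref{eq:dyadic} holds with $\|\phi_j\|_\infty\le C2^{-j}$. By the Cauchy--Schwarz inequality, the expected supremum of the contribution of $\phi_j$ to $|\cL-l_{emp}|$ is at most $C2^{-j}(n^{-1/2}+2^{jd/2}/n)$. It is also at most $C2^{-j}$. The claim follows from
$$\sum_{j\ge0}2^{-j}\min\{1,2^{jd/2}/n\}\le C\big(n^{-2/d}+n^{-1}\ln n\big).$$

\paragraph{Proof of (b).}
Let $a=\min\{1,U/32\}$, and let $\cF_0$ consist of the metrics of Lemma~\ref{lem:metric} for this $a$. They are bounded by $2$ and satisfy $F(u)=\psi(u)$ for $\|u\|\ge1/16$. Since $\E y_{12}=-1/3$, the best one has $\psi=2a$. The density of $x-x'$ is at most $4^d$, and is bounded below on $\{\|u\|\le3/16\}$. If $\psi$ defines an empirical minimizer, its excess loss is thus at least
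\begin{equation}\label{eq:ermexcess}
c\int_D\big(2a-\psi(u)\big)\,du,\qquad D=\{3/32\le\|u\|\le1/8\}.
\end{equation}

Let $h=(\beta/n^2)^{1/d}$, where the constant $\beta$ is small enough that $Uh\le a$. In particular $h\le1/32$. Fix $u\in D$. Let $N_1$ count the ordered training pairs with equal labels and $\|x_i-x_j-u\|\le h/2$. Let $N_2$ count all ordered training pairs with $\|x_i-x_j-u\|\le2h$.

Suppose that $N_1=N_2=1$, and let $v$ be the difference of the pair concerned. Replacing $\psi$ by
$$\min\big\{\psi,\ 2a-Uh+U\operatorname{dist}(\cdot,\{v,-v\})\big\}$$
gives another member of $\cF_0$. The only training pairs whose distance can change are this pair and its reverse. If $\psi(v)>2a-Uh$, their loss strictly decreases, which is impossible. Hence $\psi(v)\le2a-Uh$, and so $\psi(u)\le2a-Uh/2$.

It remains to bound the probability of this event. We have $\E N_1\ge cn^2h^d=c\beta$. Since $\|u\|>2h$, the count $N_2$ includes no pair $(i,i)$, and never both a pair and its reverse. Of two distinct pairs counted, the second thus contains an index that is absent from the first. Conditioning on the other points gives $\E N_2(N_2-1)\le Cn^4h^{2d}=C\beta^2$. As $N_1\le N_2$,
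$$\Pr(N_1=N_2=1)\ge\E N_1-\E N_2(N_2-1)\ge c\beta-C\beta^2 .$$
For small $\beta$ this is a positive constant, uniformly in $u\in D$. The expectation of \eqref{eq:ermexcess} is therefore at least $c\,h$, which has order $n^{-2/d}$.\qed

\begin{thebibliography}{99}
\bibitem{survey} A. Bellet, A. Habrard and M. Sebban. A survey on metric learning for feature vectors and structured data. arXiv:1306.6709, 2013.
\bibitem{jin} R. Jin, S. Wang and Y. Zhou. Regularized distance metric learning: theory and algorithm. In \emph{NIPS}, 2009.
\bibitem{cao} Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. \emph{Machine Learning}, 102, 2016.
\bibitem{verma} N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In \emph{NIPS}, 2015.
\bibitem{bh} A. Bellet and A. Habrard. Robustness and generalization for metric learning. \emph{Neurocomputing}, 151, 2015. arXiv:1209.1086.
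\bibitem{xm} H. Xu and S. Mannor. Robustness and generalization. \emph{Machine Learning}, 86, 2012.
\bibitem{kawaguchi} K. Kawaguchi, Z. Deng, K. Luh and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In \emph{ICML}, 2022.
\bibitem{zhou} J. Zhou, P. Wang and D.-X. Zhou. Generalization analysis with deep ReLU networks for metric and similarity learning. arXiv:2405.06415, 2024.
\bibitem{frees} E. W. Frees. Estimating densities of functions of observations. \emph{Journal of the American Statistical Association}, 89, 1994.
\bibitem{sw} A. Schick and W. Wefelmeyer. Root $n$ consistent density estimators for sums of independent random variables. \emph{Journal of Nonparametric Statistics}, 16, 2004.
\bibitem{gm} E. Gin\'e and D. M. Mason. On local $U$-statistic processes and the estimation of densities of functions of several sample variables. \emph{Annals of Statistics}, 35, 2007.
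\bibitem{nickl} R. Nickl. On convergence and convolutions of random signed measures. \emph{Journal of Theoretical Probability}, 22, 2009.
\bibitem{nwb} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics}, 50, 2022.
\bibitem{green} B. Green. Roth's theorem in the primes. \emph{Annals of Mathematics}, 161, 2005.
\bibitem{ar} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures and Algorithms}, 5, 1994.
\bibitem{cs} E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. \emph{Geometric and Functional Analysis}, 20, 2010.
\bibitem{donoho} D. L. Donoho. De-noising by soft-thresholding. \emph{IEEE Transactions on Information Theory}, 41, 1995.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39, 1993.
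\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
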